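# On the Hardness of Mining Binary Decision Diagram Rules with Read-k Antecedents

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of finding the antecedent of a binary decision diagram rule in data with $N$ objects. Fix $k$ and small $\varepsilon,\eta>0$, and suppose that an association rule with the given consequent has confidence 1 and support at least $N^{-\varepsilon}$. We show that, unless NP = RP, one cannot in polynomial time reach this support with confidence $\eta$, even using any syntactic read-$k$ diagram with $N^{1-3\varepsilon}$ nodes as the antecedent. Under the same assumption, monotone DNF formulas and ordered diagrams are not weakly learnable by read-$k$ diagrams.

## 1 Introduction

A basic task in data mining is to explain a property of objects by their attributes. The best known explanations are association rules [1], whose antecedents are conjunctions. A rule is useful if it applies to many objects (*support*) and is usually right when it applies (*confidence*). Deciding whether such a rule exists is NP-complete [3, 17].

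Maruyama, Shoudai and Miyano [17] considered *binary decision diagram rules* (BDDRs), in which both sides of a rule are binary decision diagrams (BDDs). Their problem **ABDD** asks for a good antecedent for a given consequent, and **ABDD**-SD is a variant based on symmetric difference. They showed that **ABDD** is NP-complete when the antecedent must be equivalent to a $k$-DNF or to a $k$-CNF of positive literals, and that **ABDD**-SD is NP-complete in the first case. This leaves open whether a miner can escape the hardness by returning a richer diagram, as their own heuristic does.

Later work relaxes the output in several ways. Even if a conjunction classifies almost all objects correctly, it is NP-hard to gain a constant advantage over guessing with a $k$-CNF [16], a halfspace [10], or a function of constantly many halfspaces [11]. Learning DNF by disjunctions of halfspaces is also hard unless NP = RP [2]. These classes do not contain the small BDDs.

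For diagrams, finding a smallest ordered BDD consistent with the data is NP-hard [21] and hard to approximate [14]. The smallest consistent automaton is hard to approximate within any polynomial of the optimum [19], and within an almost linear factor in the sample size [7]. These results concern exact consistency and a single pass in one order. Hirahara [13] allows arbitrary programs, with a subpolynomial gap in size. Hardness for all polynomial-size outputs is known under average-case assumptions [8, 9], and there are obstacles to basing it on NP-hardness [4].

We first prove a gap theorem for *read-$k$ BDDs*, in which no path tests an attribute more than a constant number $k$ of times. The order of the tests is unrestricted. Under randomized reductions, it is NP-hard to distinguish two kinds of data with $N$ objects. In the first, the consequent is described exactly by $N^\varepsilon$ association rules, and also by an ordered BDD with $N^\varepsilon$ nodes. In the second, a read-$k$ BDD with $s$ nodes cannot raise the confidence by a constant on more than $O(s\log N)$ objects, whatever $s$ is.

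We then deduce that all three hardness results of [17] persist, under randomized reductions, when read-$k$ antecedents with $N^{1-3\varepsilon}$ nodes are also allowed. The exponent 1 is best possible, since a tree with fewer than $2N$ nodes can memorize the data. Our single conjunction is only guaranteed support $N^{-\varepsilon}$, whereas those of [10, 11, 16] have constant support. Our gain is in the type and size of the antecedents that are ruled out.

## 2 Preliminaries

*Data* consist of a set $X$ of objects, a set $Y$ of attributes and a map $f:X\times Y\to\{0,1\}$. We put $N=|X|$ and $n=|Y|$. A *BDD* is a rooted acyclic graph whose non-terminal nodes each test an attribute and have a 0-edge and a 1-edge. One terminal is the *goal*, and $S(B)$ is the set of objects that reach the goal of $B$. We use the same notation for formulas.

A BDD is *read-$k$* if every directed path tests each attribute at most $k$ times. This is the syntactic notion of [6]. Ordered BDDs, free BDDs and decision trees without redundant tests are read-1. A $k$-CNF or $k$-DNF has at most $k$ literals, of either sign, in each clause or term.

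Let $B_c$ be the consequent and $P=S(B_c)$. The *I/O ratios* of an antecedent $B$ with $S(B)\neq\emptyset$ are $|S(B)|/N$ and its confidence $|S(B)\cap P|/|S(B)|$. Its *symmetric difference ratio* is $|S(B)\triangle P|/|S(B)|$. The problem **ABDD** asks for an antecedent whose I/O ratios are at least given thresholds $\varepsilon_a,\varepsilon_c$. The problem **ABDD**-SD asks for one whose symmetric difference ratio is at most a given threshold.

Our reductions are randomized and err with probability $o(1)$. A randomized polynomial-time algorithm for a problem that is hard in this sense gives NP $\subseteq$ BPP, and hence NP = RP.

A *projection game* consists of a bipartite graph $(U,V,E)$, alphabets $\Gamma,\Sigma$, and a map $\pi_{uv}:\Sigma\to\Gamma$ for each edge. Two provers receive the two ends $u,v$ of a random edge and answer in $\Gamma$ and $\Sigma$, respectively. They win if $\pi_{uv}$ maps the second answer to the first. The PCP theorem and the parallel repetition theorem give the following.

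**Fact 1** ([5, 20]). *For every $\gamma>0$ there is a polynomial-time map from 3CNF formulas $\varphi$ to projection games with alphabets of constant size, with these properties. If $\varphi$ is satisfiable, some strategy always wins. Otherwise, for every $t\ge1$, any strategy wins all of $t$ parallel copies with probability at most $\gamma^t$.*

Powers of the Margulis expanders give the next fact.

**Fact 2** (see [15]). *For every $\alpha>0$ there is an $h$ such that, for every square $T$, an $h$-regular multigraph on $[T]$ with the following property can be built in polynomial time. For every vertex set of density $\omega$, two given distinct positions of a uniformly random walk both lie in the set with probability at most $\omega^2+\alpha\omega$.*

## 3 Finding a read-k antecedent of a BDDR

Our main result is the following.

**Theorem 1.** *Fix an integer $k\ge1$ and rationals $0<\beta<1$ and $0<\varepsilon\le1/4$. A randomized polynomial-time algorithm maps a 3CNF formula $\varphi$ to data with $N$ objects and at most $N^\varepsilon$ attributes, and to a consequent, so that the following holds with probability $1-o(1)$.*

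*(a) If $\varphi$ is satisfiable, $X$ is partitioned into at most $N^\varepsilon$ classes, each defined by a conjunction of positive literals. Every class lies inside $P$ or inside $X-P$, and on each side some class has at least $N^{1-\varepsilon}$ objects. Moreover, $P=S(B)$ for an ordered BDD $B$ with at most $N^\varepsilon$ nodes.*

*(b) If $\varphi$ is unsatisfiable, then for every $s$, every read-$k$ BDD $B$ with $s$ nodes satisfies*

$$\bigl|\,|S(B)\cap P|-\beta|S(B)|\,\bigr|\le 8\sqrt{s\,|S(B)|\ln N}. \tag{1}$$

*Every $k$-CNF and every $k$-DNF satisfies (1) with $s=N^\varepsilon$.*

Call an antecedent *admissible* if it is a read-$k$ BDD with at most $N^{1-3\varepsilon}$ nodes, or is equivalent to a $k$-CNF or a $k$-DNF. Part (i) below extends Theorem 2 of [17], and part (ii) extends its Theorems 1 and 3.

**Theorem 2.** *Fix $k,\varepsilon$ as above and a rational $0<\eta<1$. In each item, distinguishing the two cases is NP-hard under randomized reductions.*

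*(i) Some conjunction of positive literals meets the thresholds $(N^{-\varepsilon},1)$, or no admissible antecedent meets $(N^{-\varepsilon},\eta)$.*

*(ii) Some disjunction of positive literals solves a given instance of **ABDD**, or no admissible antecedent does. Here the thresholds are part of the input. The same holds for **ABDD**-SD.*

*(iii) Symmetric difference ratio 0 is attained both by a monotone DNF with at most $N^\varepsilon$ terms and by an ordered BDD with at most $N^\varepsilon$ nodes, or every admissible antecedent has ratio at least $1-\eta$.*

*Proof.* Apply Theorem 1 with $\beta=\eta/2$. Put $\beta'=|P|/N$ and $\Delta=8N^{-3\varepsilon/2}\sqrt{\ln N}=o(N^{-\varepsilon})$. In case (b), applying (1) to the one-node BDD gives $|\beta'-\beta|\le\Delta$. An admissible $B$ with $|S(B)|=\sigma N$ then has confidence at most $\beta+\Delta/\sigma$. Its symmetric difference ratio is at least

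$$\frac{\sigma+\beta'-2(\beta\sigma+\Delta)}{\sigma}\ge1-2\beta+\frac{\beta-3\Delta}{\sigma}\ge1-\beta-3\Delta .$$

Together with (a), these bounds prove (i) and (iii).

For (ii), complement all attributes, which preserves (b). In case (a), the complement of a large class in $X-P$ is now defined by a disjunction of positive literals. It meets the thresholds $\varepsilon_a=\beta'$ and $\varepsilon_c=\beta'/(1-N^{-\varepsilon})$, and its symmetric difference ratio is at most $1-\varepsilon_c$. In case (b) both are impossible, because $\Delta=o(N^{-\varepsilon})$. ∎

**Theorem 3.** *Fix $k\ge1$ and $0<\zeta<1$. Unless NP = RP, neither of the following tasks has a randomized polynomial-time algorithm.*

*(i) Find a read-$k$ BDD $B$ with $S(B)=P$ that is at most $N^{1-\zeta}$ times as large as the smallest ordered BDD with this property.*

*(ii) Learn monotone DNF formulas, or ordered BDDs, from random examples under arbitrary distributions, with accuracy $1/2+1/\mathrm{poly}$ and read-$k$ BDDs as hypotheses. The polynomials are in $n$ and the size of the target.*

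*Proof.* Apply Theorem 1 with $\beta=1/2$. For (i), take $\varepsilon\le\zeta/2$. In case (a) the output has at most $N^{1-\zeta/2}$ nodes. In case (b), inequality (1) forces $\Omega(N/\log N)$ nodes.

For (ii), run the learner on the uniform distribution over $X$. If $\varepsilon$ is small enough, then in case (a) it returns a BDD with at most $N^{1/2}$ nodes and accuracy at least $1/2+N^{-1/5}$. In case (b), inequality (1) limits such a BDD to accuracy $1/2+O(N^{-1/4}\sqrt{\log N})$.

In both tasks, checking the output distinguishes the cases. ∎

We now prove Theorem 1. We split a bit into shares, so that a satisfying assignment recovers it by reading each share separately. If there is no satisfying assignment, the bit is hidden even from products of tests that each read $k$ shares. We then spread $O(\log N)$ such encodings over each object.

### 3.1 Encoding one bit

An *encoding with $r$ shares* is a pair of distributions $\mu_0,\mu_1$ on $Q^r$, where $Q$ is a finite set. It is *$p$-decodable* if there are maps $\kappa_i:Q\to\{0,1\}$ such that, for both $b$,

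$$\Pr_{x\sim\mu_b}[\kappa_1(x_1)\oplus\dots\oplus\kappa_r(x_r)\ne b]\le p .$$

Encode independent uniform bits $b_1,\dots,b_t$ independently, and write the results as the columns of an $r\times t$ array $Z$. A *$d$-product* is a finite product of functions of $Z$ with values in $[-1,1]$, each depending on at most $d$ rows. The encoding is *$(d,\delta)$-hiding* if

$$\bigl|\mathbb E[(-1)^{b_1+\dots+b_t}C(Z)]\bigr|\le\delta^t$$

for every $t\ge1$ and every $d$-product $C$. Write $\chi_J(b)=(-1)^{\sum_{j\in J}b_j}$. Fixing the columns outside $J$ shows that a hiding encoding also satisfies

$$|\mathbb E[\chi_J(b)C(Z)]|\le\delta^{|J|}\qquad\text{for all }J\subseteq[t]. \tag{2}$$

**Lemma 1.** *Fix $d\ge0$ and rationals $p,\delta\in(0,1)$. From $\varphi$ one can construct in polynomial time an efficiently samplable encoding with $3^d$ shares and with $|Q|$ polynomial in $|\varphi|$. It is $p$-decodable if $\varphi$ is satisfiable, and $(d,\delta)$-hiding otherwise.*

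It is essential that the number of shares does not depend on $p$ or $\delta$. For $d=1$ the construction is Håstad's three-query test [12], and the last step below is his Fourier decoding. For larger $d$ we nest the test inside itself. Khot and Saket [16] used a layered construction against clauses of bounded width.

*Proof.* For $d=0$, the only share is $b$ itself. Let $d\ge1$. Put $\rho=p/2$, and take the game of Fact 1 with $\gamma=\rho\delta^2/32$. Let

$$L=\max(|\Sigma|,|\Gamma|),\qquad \lambda=(\delta/4^{L+1})^2 .$$

Choose $\theta\in(0,1]$ with $\lambda^{-\theta}\le\sqrt2$, and then a rational $\delta_0\in(0,1)$ with $(1+\delta_0^\theta)^L\le\sqrt2$. The *inner encoding* is the one given by induction for $d-1$, $p/6$ and $\delta_0$.

*Construction.* To encode $b$, choose a random edge $(u,v)$ and uniform tables $g_1\in\{0,1\}^\Gamma$ and $g_2\in\{0,1\}^\Sigma$. Define

$$g_3(a)=g_1(\pi_{uv}(a))\oplus g_2(a)\oplus b\oplus\mathrm{noise}(a)\qquad(a\in\Sigma),$$

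where the noise bits are independent and equal 1 with probability $\rho$. Encode every entry of the three tables independently by the inner encoding. The *question* of table 1 is $u$, and that of tables 2 and 3 is $v$. For $i\in[3]$ and $j\in[3^{d-1}]$, share $(i,j)$ consists of the question of table $i$ and the $j$-th inner shares of all its entries. Since $L$ is constant, there are polynomially many possible shares.

*Decoding.* Suppose that $\varphi$ is satisfiable, and fix a strategy that always wins. In share $(i,j)$, select the table entry named by the answer to the question, and apply the $j$-th inner decoder to its inner share. The parity of all the results is $b$, except with probability at most $\rho+3p/6=p$.

*Fourier expansion.* Suppose that $\varphi$ is unsatisfiable, and consider a $d$-product on $t$ columns. From now on $u,v$ denote sequences of $t$ questions, and the tables are indexed by $[t]\times\Gamma$ or $[t]\times\Sigma$. *Block $i$* consists of $g_i$ and its inner encodings.

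Write the product as $F_1F_2F_3C$, where $F_i$ collects the factors that use only rows $(i,\cdot)$, and $C$ collects the rest. Thus $F_i$ depends only on block $i$ and its question. Every factor of $C$ uses at most $d-1$ rows of any one block. Hence $C$ is a $(d-1)$-product of each block once $u,v$ and the other two blocks are fixed.

All expectations and $L^2$ norms over blocks will refer to the measure under which the three tables are uniform and independent, and independent of $u,v$. Relative to it, the true distribution given $u,v,b_1,\dots,b_t$ has density

$$\prod_{j,a}\Bigl(1+(1-2\rho)(-1)^{g_1(j,\pi_{u_jv_j}(a))+g_2(j,a)+g_3(j,a)+b_j}\Bigr).$$

Call $J\subseteq[t]\times\Sigma$ *odd* if each of its $t$ sections $J_j$ has odd size. Let $J^\pi\subseteq[t]\times\Gamma$ consist of the points with an odd number of preimages in $J$. Put $G_{i,J}=F_i\chi_J(g_i)$. Expanding the density and averaging over the $b_j$ shows that the quantity to be bounded is

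$$\mathbb E_{u,v}\sum_{J\text{ odd}}(1-2\rho)^{|J|}\,\mathbb E\bigl[G_{1,J^\pi}\,G_{2,J}\,G_{3,J}\,C\bigr]. \tag{3}$$

*Spectral truncation.* Fix $i$ and the question of block $i$. Let $y$ consist of the other question, drawn conditionally on this one, and the other two blocks. Write $C_y$ for the resulting function of block $i$, and define the positive semidefinite operator

$$Mw=\mathbb E_y[\langle C_y,w\rangle C_y].$$

Let $\Pi_i$ be the orthogonal projection onto its eigenspaces with eigenvalue at least $\lambda^t$. Put $a_i(J)=\|\Pi_iG_{i,J}\|$. These numbers depend only on the question of block $i$. We claim that

$$\sum_J a_i(J)^2\le2^t. \tag{4}$$

Let $w_J$ be $\Pi_iG_{i,J}$ normalized to unit length, or zero if it vanishes. Then $a_i(J)=\langle F_i,\chi_Jw_J\rangle$. Inverting $M$ on the range of $\Pi_i$, we can write

$$w_J=\mathbb E_y[c_J(y)C_y],\qquad c_J(y)=\langle C_y,M^{-1}w_J\rangle,$$

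where $\mathbb E_y[c_J(y)^2]=\langle w_J,M^{-1}w_J\rangle\le\lambda^{-t}$. Each $C_yC_{y'}$ is again a $(d-1)$-product. By (2) for the inner encoding,

$$|\langle\chi_Jw_J,\chi_{J'}w_{J'}\rangle|\le\min\bigl(1,\lambda^{-t}\delta_0^{|J\triangle J'|}\bigr)\le\lambda^{-\theta t}\delta_0^{\theta|J\triangle J'|}.$$

So every row of the Gram matrix of the vectors $\chi_Jw_J$ has absolute sum at most $\lambda^{-\theta t}(1+\delta_0^\theta)^{Lt}\le2^t$. Its operator norm is therefore at most $2^t$. Since $\|F_i\|\le1$, this proves (4).

Now replace $G_{i,\cdot}$ by $\Pi_iG_{i,\cdot}$ in (3), for $i=1,2,3$ in turn. For each fixed $J'$, the definition of $\Pi_i$ gives

$$\mathbb E_y\langle C_y,\,G_{i,J'}-\Pi_iG_{i,J'}\rangle^2\le\lambda^t .$$

The functions on the other two blocks have norm at most 1, whether projected or not. Apply the Cauchy–Schwarz inequality and sum over $J$. For $i=1$, sum also over all possible values $J'$ of $J^\pi$. Each of the three replacements then changes (3) by at most $4^{Lt}\lambda^{t/2}=(\delta/4)^t$.

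Since $|C|\le1$ and the blocks are independent, the remaining expression has absolute value at most

$$R=\mathbb E_{u,v}\sum_{J\text{ odd}}(1-2\rho)^{|J|}a_1(J^\pi)a_2(J)a_3(J).$$

*A strategy for the game.* The first prover chooses a set $J'$ with probability $a_1(J')^2/2^t$, and the second chooses $J$ with probability $a_2(J)^2/2^t$. Each answers with an independent random element of every section of the chosen set. Where this is undefined, they answer arbitrarily.

If $J$ is odd and $J'=J^\pi$, every section of $J'$ is nonempty, and each of its elements has a preimage in $J$. The provers then win with probability at least $\prod_j|J_j|^{-1}$. By Fact 1,

$$\mathbb E_{u,v}\sum_{J\text{ odd}}a_1(J^\pi)^2a_2(J)^2\prod_j|J_j|^{-1}\le(4\gamma)^t .$$

We have $(1-2\rho)^{2\ell}\le1/(4\rho\ell)$ for $\ell\ge1$. The Cauchy–Schwarz inequality and (4) for $i=3$ now give

$$R^2\le2^t(4\rho)^{-t}(4\gamma)^t=(\delta/4)^{2t}.$$

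Hence (3) is at most $4(\delta/4)^t\le\delta^t$ in absolute value. ∎

### 3.2 Building the objects

Put

$$r=3^k,\qquad\alpha=\frac1{20kr^3},\qquad q=\frac{kr}{\alpha}+1,\qquad c=\frac1{20(r+1)^q}.$$

Take $h$ from Fact 2, and put $m=h^{r-1}$. Choose an integer $A\ge2rm/\varepsilon$ such that $\varepsilon A$ is an integer. Then choose rationals $p,\delta>0$ so small that

$$2^mp^{m/20}\le2^{-2A},\qquad q\,2^{q(1+2A+2r)}\,2^m\delta^{cm}\le2^{-A}. \tag{5}$$

All these numbers are constants. Take the encoding of Lemma 1 for $d=k$, $p$ and $\delta$. For a square $T$, put

$$t=mT,\qquad N=2^{AT},\qquad n=rT\,|Q|^m8^A .$$

Use the least square $T$ with $N\ge|\varphi|$ and $4(2n+1)^k\le N^{\varepsilon/2}$. Then $T=O(\log|\varphi|)$, so $N$ and $2^t$ are polynomial in $|\varphi|$.

**The code.** We hide the label of an object in a coset of a linear code, as in [18]. A Hamming ball of radius $t/10$ has at most $2^{0.47t}$ points. So for every subspace of $\mathbb F_2^t$ of dimension at most $t/2$, some vector is at distance more than $t/10$ from it. Greedily construct a code $K^\perp$ of dimension $\lceil t/2\rceil$ and minimum distance more than $t/10$. Then find a vector $e$ at distance more than $t/10$ from its dual $K$. This takes time $2^{O(t)}$.

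**The records.** Identify $[t]$ with the walks $(w_1,\dots,w_r)$ in the graph of Fact 2, counted with multiplicity. A *record* has one *field* for each element of $[r]\times[T]$. For $b\in\{0,1\}$, the distribution $\nu_b$ on records is defined as follows.

1. Choose $z$ uniformly from $K+be$, and encode its $t$ bits independently.
2. Put the $i$-th share of the bit indexed by $(w_1,\dots,w_r)$ into field $(i,w_i)$.
3. Append to each field an independent uniform tag from $[8^A]$.

Each field receives $m$ shares, all from the same row of the array.

**The data.** There is an attribute $(i,a)$ for each field $i$ and each possible field value $a$, which gives $n$ attributes. On a record $x$, this attribute equals 0 if $x_i=a$, and 1 otherwise. A similar encoding is used in [8]. We call $(i,x_i)$ the *marked* attribute of field $i$.

Generate $N$ objects independently. For each, draw a label $b$ that equals 1 with probability $\beta$, and then a record from $\nu_b$. Let $P$ be the set of objects with label 1. Because of the tags, the records are distinct with probability at least $1-1/N$. In that case a decision tree with $N$ leaves separates them. Merging its positive leaves into a goal node gives $B_c$.

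**Proof of Theorem 1(a).** Apply the decoders to all $rt$ shares of a record, and call the resulting bits its *pattern*. The column parities of the pattern form a word $z'$. Given $z$, the decoding errors are independent. By (5), the probability that $z'$ differs from $z$ in more than $t/20$ places is at most $2^tp^{t/20}\le N^{-2}$.

With probability at least $1-1/N$, this happens for no object. The cosets $K$ and $K+e$ are at distance more than $t/10$, so the pattern of an object then determines its label.

Partition $X$ by patterns. There are at most $2^{rt}\le N^{\varepsilon/2}$ classes. The class of a pattern is defined by the conjunction of all attributes $(i,a)$ for which the decoded bits of $a$ disagree with the pattern. With probability $1-o(1)$, each label occurs $\Omega(N)$ times, so each side has a class with at least $N^{1-\varepsilon}$ objects.

Finally, an ordered BDD can scan the attributes and store the decoded bits of each marked attribute that it meets. It needs at most $n2^{rt}+2\le N^\varepsilon$ nodes. ∎

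### 3.3 Bounding the confidence

Assume from now on that $\varphi$ is unsatisfiable. A *scattered product* is a function of a record of the form

$$\Phi(x)=\prod_i\psi_i(x_i)\prod_{j=1}^q\Phi_j(x|_{I_j}),$$

where all factors take values in $\{0,1\}$, and the $I_j$ are sets of fields with $|I_j|\le\alpha T$ and $\sum_j|I_j|\le krT$.

**Lemma 2.** *If $\Phi$ is a $k$-CNF or a scattered product, then $|\mathbb E_{\nu_0}\Phi-\mathbb E_{\nu_1}\Phi|\le2^t\delta^{ct}$.*

*Proof.* Identify vectors with their supports. The uniform distribution on $K+be$ has density $\sum_{J\in K^\perp}\chi_J(be)\chi_J(z)$ relative to the uniform distribution on $\mathbb F_2^t$. The term $J=\emptyset$ cancels in the difference, and so does every $J$ with $\chi_J(e)=1$. At most $2^{t-1}$ terms remain, each with coefficient 2. It therefore suffices to prove

$$|\mathbb E[\chi_J(z)\Phi]|\le\delta^{ct}$$

for uniform $z$ and $|J|>t/10$. Fix the tags. A $k$-CNF is a $k$-product, because every attribute depends on one row. In this case the bound follows from (2).

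Let $\Phi$ be a scattered product. Call a column *bad* if some $I_j$ contains two of its shares. Apply Fact 2 to the projection of each $I_j$ onto $[T]$. The fraction of bad columns is at most

$$\sum_j\binom r2\,2\alpha\frac{|I_j|}{T}\le kr^3\alpha=\frac1{20}.$$

Thus at least $t/20$ columns of $J$ are not bad. The *type* of such a column specifies, for each $j$, which of its shares lies in $I_j$, if any. There are at most $(r+1)^q$ types, so at least $ct$ of these columns have the same type. Fix all other columns and their bits. Every factor of $\Phi$ now depends on at most one row of the remaining array, and (2) applies. ∎

The next lemma adapts the decomposition of Borodin, Razborov and Smolensky [6]. We cut a computation according to the marked attributes only. This gives a bound in terms of fields, however the diagram interleaves their attributes.

**Lemma 3.** *On records, a read-$k$ BDD with $s$ nodes computes a sum of at most $q(2s^24^{rT})^q$ scattered products.*

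*Proof.* For nodes $u,v$, let $Y(u,v)$ be the set of attributes tested on directed paths from $u$ to $v$, not counting the test at $v$. Let $I_x(u,v)$ be the set of fields whose marked attribute in $x$ belongs to $Y(u,v)$. This set is empty for $v=u$, and can only grow as $v$ moves along a path.

Let $x$ be accepted, and let $u_1$ be the root. Given $u_j$, let $v_j$ be the last node of the computation path, at or after $u_j$, such that $|I_x(u_j,v_j)|\le\alpha T$. Stop if $v_j$ is the goal. Otherwise let $u_{j+1}$ be the next node, so that $|I_x(u_j,u_{j+1})|>\alpha T$.

Suppose that we stop at $j=\ell$. An attribute belongs to at most $k$ of the sets

$$Y(u_1,u_2),\ \dots,\ Y(u_{\ell-1},u_\ell),\ Y(u_\ell,v_\ell),$$

since otherwise we could concatenate paths into one that tests it $k+1$ times. There are $rT$ marked attributes. It follows that $\ell\le q$ and $\sum_j|I_x(u_j,v_j)|\le krT$.

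The *trace* of $x$ lists all nodes $u_j,v_j$ and all sets $I_j=I_x(u_j,v_j)$. For $j<\ell$, it also lists $I_x(u_j,u_{j+1})$ and the outcome of the test at $v_j$. Every accepted record has exactly one trace, and at most $q(2s^24^{rT})^q$ traces occur. By monotonicity, a record has a given one of these traces if and only if

1. the listed sets and test outcomes are correct for it, and
2. for every $j$, its computation started at $u_j$ reaches $v_j$.

Condition 1 is a conjunction of conditions on single fields. The $j$-th part of condition 2 depends only on the attributes in $Y(u_j,v_j)$. Under condition 1, those belonging to fields outside $I_j$ are unmarked, and so equal 1. This part can therefore be replaced by a function of $x|_{I_j}$. Hence the indicator of each trace is a scattered product. ∎

**Proof of Theorem 1(b).** Inequality (1) is trivial for $s>N$. Let $B$ be a read-$k$ BDD with $s\le N$ nodes, a $k$-CNF, or a $k$-DNF. The last is the negation of a $k$-CNF. By Lemmas 2 and 3 and by (5),

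$$|\mathbb E_{\nu_0}B-\mathbb E_{\nu_1}B|\le q(2N^24^{rT})^q\,2^t\delta^{ct}\le1/N .$$

So a random labeled record satisfies $|\mathbb E[B(x)(b-\beta)]|\le1/N$.

It remains to pass to the sample, by the usual counting argument. Put $W=|S(B)\cap P|-\beta|S(B)|$. For $|y|\le1/2$ we have $\exp(y-y^2)\le1+y$. Apply this to $y=\tau B(x)(b-\beta)$ with $|\tau|\le1/2$, noting that $y^2\le\tau^2B(x)$. By independence,

$$\mathbb E\exp\bigl(\tau W-\tau^2|S(B)|\bigr)\le(1+1/N)^N<3 .$$

Put $H=7s\ln N$. By Markov's inequality,

$$\tau W\le\tau^2|S(B)|+H \tag{6}$$

fails with probability at most $3N^{-7s}$.

There are at most $(ns^2+2)^s\le N^{4s}$ BDDs with $s\le N$ nodes. There are at most $2\cdot2^{(2n+1)^k}$ formulas of the two kinds, which is at most $N^{4s}$ for $s=N^\varepsilon$. With probability $1-o(1)$, inequality (6) therefore holds for all these $B$ and all $\tau=\pm2^{-j}$ with $1\le j\le\log_2N$.

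If $H\ge|S(B)|/4$, then $|W|\le|S(B)|\le2\sqrt{H|S(B)|}$. Otherwise, choose $\tau$ with the sign of $W$ and with $|\tau|$ between $\frac12\sqrt{H/|S(B)|}$ and $\sqrt{H/|S(B)|}$. Then (6) gives $|W|\le3\sqrt{H|S(B)|}$. Since $3\sqrt7<8$, this proves (1). ∎

## 4 Consequences for mining heuristics

The heuristic of [17] grows a decision tree and reduces it to a BDD, so its output is read-1. Theorem 1 limits every polynomial-time method with such an output. Suppose that the data contain an association rule of confidence 1 that has at most $N^\varepsilon$ literals and covers at least $N^{1-\varepsilon}$ objects. Unless NP = RP, no such method can always return a rule of confidence $\eta$ that covers $C_\eta\log N$ objects per node, where $C_\eta$ is a suitable constant. This is a worst-case statement, and says nothing about particular biological data.

We do not know whether the reduction can be made deterministic, or whether the single conjunction in Theorem 2(i) can be given constant support.
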